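\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}

\title{On the Distributionally Robust Interpretation of Square-root Regression:\\ A Proof by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square-root regularized regression is known to be a distributionally robust form of least squares. Chu, Toh, and Zhang proved this for every penalty that is the sum of a norm and a seminorm, with a transport cost dual to the penalty. In this paper, we give a short proof from first principles, valid for an arbitrary seminorm. Existing proofs solve the worst-case problem for each regression vector. We use a single distribution, obtained by projecting the features onto the hyperplane orthogonal to the optimal residual. The first-order condition for the estimator says that this projection is within the transport budget, and the Cauchy--Schwarz inequality then bounds the loss of all regression vectors from below at once. No duality, separation, or minimax theorem is invoked. The same argument gives a saddle point of the robust problem.
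\end{abstract}

\section{Introduction}

Regularized linear regression is a basic tool for high dimensional data. Given observations $(X_i,Y_i)\in\R^n\times\R$, $i=1,\dots,N$, write $X:=(X_1,\dots,X_N)^T\in\R^{N\times n}$ and $Y:=(Y_1,\dots,Y_N)^T$. The square-root regularized model with penalty $p$ and parameter $\lambda\ge 0$ is
\begin{equation}\label{eq:sqrt}
m(Y):=\inf_{\beta\in\R^n}F(\beta),\qquad F(\beta):=\|Y-X\beta\|+\lambda p(\beta).
\end{equation}
Its best known instance is the square-root Lasso of \citet{BCW11}, in which $p$ is the $\ell_1$ norm and $\lambda$ can be chosen without knowing the noise level.

The model also arises from distributionally robust optimization (DRO). Let $\PP_N$ be the empirical distribution of the observations, and let $\ell(x,y;\beta):=(y-\beta^Tx)^2$. For an optimal transport cost $\mathcal D_c$, defined in Section~\ref{sec:cost}, and a budget $\delta\ge0$, consider
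\begin{equation}\label{eq:dro}
\inf_{\beta\in\R^n}\ \sup_{\PP\in\mathcal U}\ \E_{\PP}[\ell(x,y;\beta)],\qquad
\mathcal U:=\{\PP\mid\mathcal D_c(\PP,\PP_N)\le\delta\}.
\end{equation}
When $c$ is dual to $p$ and $\lambda=\sqrt{\delta N}$, the value of \eqref{eq:dro} is $m(Y)^2/N$. This was proved by \citet{BKM19} for the $\ell_q$ norms and by \citet{BK17} for the group Lasso penalty. \citet[Theorem~4]{CTZ22} extended it to all penalties
\begin{equation}\label{eq:pform}
p(\beta)=w_1P(\beta)+w_2Q(B\beta),
\end{equation}
where $P$ and $Q$ are norms, $B$ is a matrix, and $w_1,w_2\ge0$ sum to one. Their proof applies the strong duality theorem of \citet{BM19}, for which \citet{ZYG22} later found a short proof. The recent treatment of norm costs by \citet{SVR26} also starts from strong duality.

There is a more direct approach, which comes from robust regression \citep{EL97,XCM10} and appears in general form in \citet[Theorem~1]{BC18}. One bounds the worst-case loss by the triangle inequality and attains the bound by a rank-one perturbation of $X$. \citet{MRVW22} carried this out for balls in a max-sliced Wasserstein metric. \citet{WLM22} reduced Wasserstein balls with norm costs to one-dimensional balls. \citet{CLT24} gave a constructive argument for general costs, including those dual to seminorms. The arguments of \citet{MRVW22} and \citet{CLT24} are the closest to ours.

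All of these arguments evaluate the worst-case loss separately for each $\beta$. To arrive at a prescribed seminorm $p$, they need, exactly or approximately, a \emph{norming vector} for $\beta$, that is, a vector $\alpha$ with
\begin{equation}\label{eq:norming}
\alpha^T\beta=p(\beta),\qquad \alpha^Th\le p(h)\quad\forall\,h\in\R^n .
\end{equation}
Its existence is a form of the Hahn--Banach theorem, usually quoted as the biduality of norms or the existence of subgradients.

Our contribution is a proof that needs neither this input nor a worst-case distribution for each $\beta$. We keep the known upper bound. For the lower bound, we take the normalized residual $z$ of a solution of \eqref{eq:sqrt}, or a limit of such vectors, and replace $X$ by $(I-zz^T)X$. After this change, no linear predictor can explain the component of $Y$ along $z$, and that component equals $m(Y)$. The same matrix is familiar from the backward error analysis of least squares \citep{S77}. The proof also shows that the infimum and supremum in \eqref{eq:dro} can be exchanged, a property previously obtained from minimax theorems under various hypotheses \citep{BKM19,SADK23}.

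Section~\ref{sec:dro} contains the complete proof. Section~\ref{sec:compare} compares it with the existing ones, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:remark} recovers the formula for a fixed $\beta$, which the proof does not use.

\bigskip
\noindent{\bf Notation}
We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix, and $\mathtt{Range}(X)$ for the column space of $X$. A seminorm is a function $p:\R^n\to[0,\infty)$ with $p(a+b)\le p(a)+p(b)$ and $p(ta)=|t|p(a)$ for $t\in\R$. It is convex, and expanding in a basis shows that it is at most a multiple of $\|\cdot\|$, hence continuous. Its dual function is
\[
p_*(\alpha):=\sup_h\{\alpha^Th\mid p(h)\le1\}\in[0,+\infty].
\]
Probability measures are Borel, and $\E_\PP$ is the expectation over $(x,y)\sim\PP$.

\section{DRO Formulation of Square-root Regularized Problems}\label{sec:dro}

Throughout this section, $p$ is an arbitrary seminorm on $\R^n$. Every penalty of the form \eqref{eq:pform} is a seminorm.

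\subsection{Optimal Transport Costs}\label{sec:cost}

We use the cost function of \citet{CTZ22}, which allows the features to move and keeps the responses fixed:
\begin{equation}\label{eq:cost}
c((u,v),(x,y)):=
\begin{cases}
(p_*(u-x))^2,&\text{if }v=y,\\
+\infty,&\text{otherwise.}
\end{cases}
\end{equation}
As a supremum of linear functions, $p_*$ is lower semicontinuous, so $c$ is Borel measurable. For probability measures $\PP$ and $\mathbb Q$ on $\R^{n+1}$, let $\Pi(\PP,\mathbb Q)$ be the set of their couplings, and put
\[
\mathcal D_c(\PP,\mathbb Q):=\inf_{\pi\in\Pi(\PP,\mathbb Q)}\int c\,d\pi .
\]

\subsection{DRO Formulation}

We first record the first-order condition for \eqref{eq:sqrt}.

\begin{proposition}\label{prop:z}
Let $\lambda\ge0$ and $N>n$. Then there is a unit vector $z\in\R^N$ such that
\begin{equation}\label{eq:z}
z^TY=m(Y)\qquad\text{and}\qquad z^TXh\le\lambda p(h)\quad\forall\,h\in\R^n.
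\end{equation}
\end{proposition}

These relations are the usual certificate of optimality for \eqref{eq:sqrt}; compare the dual problems in \citet{BCW11} and \citet[Section~3]{CTZ22}. We need $z$ to have length exactly one, so that $I-zz^T$ is a projection.

\begin{proof}
The seminorm $q(\beta):=\|X\beta\|+\lambda p(\beta)$ vanishes exactly on a subspace $K$ and is a norm on $K^\perp$. The continuous function $F$ is invariant under translations by $K$, and it is coercive on $K^\perp$ because $F\ge q-\|Y\|$. Hence $F$ has a minimizer $\bar\beta$.

Suppose that $Y\notin\mathtt{Range}(X)$, and let $z:=(Y-X\bar\beta)/\|Y-X\bar\beta\|$. For $h\in\R^n$ and $t\downarrow0$, differentiating the Euclidean norm and using the convexity of $p$, we get
\[
0\le F(\bar\beta+th)-F(\bar\beta)\le -t\,z^TXh+t\lambda\big(p(\bar\beta+h)-p(\bar\beta)\big)+o(t).
\]
Therefore
\[
z^TXh\le\lambda\big(p(\bar\beta+h)-p(\bar\beta)\big)\le\lambda p(h).
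\]
Taking $h=\pm\bar\beta$ in the first inequality gives $z^TX\bar\beta=\lambda p(\bar\beta)$. Thus $z^TY=\|Y-X\bar\beta\|+z^TX\bar\beta=m(Y)$.

Since $N>n$, every $Y$ is a limit of vectors $Y^k\notin\mathtt{Range}(X)$. As $|m(Y^k)-m(Y)|\le\|Y^k-Y\|$, any limit point of the corresponding unit vectors satisfies \eqref{eq:z}.
\end{proof}

We now prove the main theorem. For $p$ of the form \eqref{eq:pform}, its first equality is Theorem~4 of \citet{CTZ22}.

\begin{theorem}\label{thm:main}
Let $p$ be a seminorm on $\R^n$, let $c$ be given by \eqref{eq:cost}, and let $\delta\ge0$. For any $N\ge1$ and any observations,
\[
\inf_{\beta\in\R^n}\ \sup_{\PP\in\mathcal U}\ \E_\PP[\ell(x,y;\beta)]
=\frac1N\inf_{\beta\in\R^n}\Big\{\|Y-X\beta\|+\sqrt{\delta N}\,p(\beta)\Big\}^2
=\max_{\PP\in\mathcal U}\ \inf_{\beta\in\R^n}\ \E_\PP[\ell(x,y;\beta)].
\]
\end{theorem}

\begin{proof}
Listing every observation $k$ times leaves $\PP_N$ unchanged, multiplies $N$ by $k$, and multiplies the expression in braces by $\sqrt k$. None of the three quantities changes, so we may assume that $N>n$. Put $\lambda:=\sqrt{\delta N}$.

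First, we prove the upper bound. Let $\PP\in\mathcal U$, $\beta\in\R^n$, and $t>p(\beta)$. Since $p(\pm\beta/t)\le1$, the definition of $p_*$ gives $|\beta^T(u-x)|\le t\,p_*(u-x)$. Hence, at all points, including those of infinite cost,
\[
|v-\beta^Tu|\le|y-\beta^Tx|+t\sqrt{c((u,v),(x,y))}.
\]
Apply the triangle inequality in $L^2(\pi)$, take the infimum over $\pi\in\Pi(\PP,\PP_N)$, and let $t\downarrow p(\beta)$. This gives
\begin{equation}\label{eq:upper}
\sqrt{\E_\PP[\ell(x,y;\beta)]}\le\frac{\|Y-X\beta\|}{\sqrt N}+\sqrt\delta\,p(\beta)=\frac{F(\beta)}{\sqrt N}.
\end{equation}

Next, we prove the lower bound. Take $z$ from Proposition~\ref{prop:z} and set
\[
\widetilde X:=(I-zz^T)X,\qquad\text{that is,}\qquad\widetilde X_i=X_i-z_iX^Tz .
\]
Let $\widetilde\PP$ be the empirical distribution of the points $(\widetilde X_i,Y_i)$. Applying \eqref{eq:z} to $\pm h$ shows that $p_*(\widetilde X_i-X_i)\le\lambda|z_i|$. The coupling that pairs $(\widetilde X_i,Y_i)$ with $(X_i,Y_i)$ therefore costs at most $\lambda^2\|z\|^2/N=\delta$, so $\widetilde\PP\in\mathcal U$. Since $z^T\widetilde X=0$, the Cauchy--Schwarz inequality gives, for every $\beta$,
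\begin{equation}\label{eq:lower}
\sqrt{N\,\E_{\widetilde\PP}[\ell(x,y;\beta)]}=\|Y-\widetilde X\beta\|\ge z^T(Y-\widetilde X\beta)=z^TY=m(Y).
\end{equation}

Combining \eqref{eq:lower} and \eqref{eq:upper}, we obtain
\[
\frac{m(Y)^2}{N}\le\inf_\beta\E_{\widetilde\PP}[\ell]
\le\sup_{\PP\in\mathcal U}\inf_\beta\E_\PP[\ell]
\le\inf_\beta\sup_{\PP\in\mathcal U}\E_\PP[\ell]
\le\frac{m(Y)^2}{N}.
\]
Equality holds throughout, which proves the theorem.
\end{proof}

Theorem~\ref{thm:main} covers the Lasso, sparse group Lasso, SLOPE, and fused Lasso penalties. It also covers degenerate penalties $Q(B\,\cdot)$, for which $p_*$ can be infinite. By \eqref{eq:upper} and \eqref{eq:lower}, every solution $\bar\beta$ of \eqref{eq:sqrt} forms a saddle point of \eqref{eq:dro} with $\widetilde\PP$. In particular, $\bar\beta$ is an ordinary least-squares solution for the projected data.

For an example, take the single observation $(1,1)$, with $p=|\cdot|$ and $0<\delta<1$. The estimator $\bar\beta=1$ has zero residual, and the value in Theorem~\ref{thm:main} is $\delta$. After listing the observation twice, we may take $z$ with entries $(\sqrt\delta\pm\sqrt{1-\delta})/\sqrt2$. The projected features are $1-\delta\mp\sqrt{\delta(1-\delta)}$, and
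\[
\E_{\widetilde\PP}[\ell(x,y;\beta)]=\delta+(1-\delta)(\beta-1)^2 .
\]
Every point mass in $\mathcal U$ can be fitted exactly, so the mass has to be split here. Repeating the observations allows the projection to do this.

\section{Comparison with Existing Proofs}\label{sec:compare}

The proof above uses the triangle and Cauchy--Schwarz inequalities, compactness in finite dimensions, and the derivative of the Euclidean norm.

\medskip
\noindent{\bf Proofs by duality.}
\citet{CTZ22} derive a formula for $p_*$ from Lagrangian duality and Sion's minimax theorem (their Proposition~1). They use it to find the domain of $p_*$ and a norming vector (Proposition~2). They then quote strong duality for transport balls (Proposition~3), evaluate the dual integrand in three regimes, and minimize over the multiplier in two cases. None of these steps occurs here, and $p_*$ enters only through its definition.

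\medskip
\noindent{\bf Direct proofs.}
Our upper bound \eqref{eq:upper} is the known one; see \citet[Theorem~1, Step~1]{MRVW22} and \citet[Theorem~3.1(b)]{CLT24}. The difference lies in the lower bound. \citet{CLT24} verify a tightness condition for the Lipschitz constant and construct approximate worst-case distributions for each $\beta$. \citet{MRVW22}, whose uncertainty set differs from $\mathcal U$, perturb the data along a subgradient of $p$ at each $\beta$. We construct one distribution, and its direction $X^Tz$ is supplied by the minimization problem that already appears in the theorem. When $\lambda>0$ and $z$ is the normalized residual of $\bar\beta$, our projection is the rank-one perturbation at $\bar\beta$ for the particular norming vector $X^Tz/\lambda$. This choice makes it effective against every $\beta$.

The simplification over the direct proofs is thus in the prerequisites and in the number of distributions to be constructed. If \eqref{eq:norming} is taken as given, the rank-one argument also fits in a few lines (see Appendix~\ref{sec:remark}), and we do not claim a smaller line count. Our argument takes no such result as given, and it produces the saddle point with no further step.

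\section{Conclusion}\label{sec:conclusion}

We have given a self-contained proof that a square-root regularized model with any seminorm penalty is a DRO formulation of least squares. The upper bound is the triangle inequality, and the lower bound comes from one orthogonal projection of the features. The projected data form a least favorable distribution, under which the regularized estimator is an ordinary least-squares estimator.

\appendix
\section{Remark on Theorem~\ref{thm:main}}\label{sec:remark}

The proof of \citet{CTZ22} passes through a formula for the worst-case loss at each fixed $\beta$. For completeness, we recover it in the form
\begin{equation}\label{eq:fixed}
\max_{\PP\in\mathcal U}\E_\PP[\ell(x,y;\beta)]=\frac{F(\beta)^2}{N},\qquad\lambda=\sqrt{\delta N}.
\end{equation}
It implies that \eqref{eq:sqrt} and \eqref{eq:dro} have the same minimizers.

First, Proposition~\ref{prop:z} yields a norming vector. Choose $\mu>0$ with $\mu p\le\|\cdot\|$. Apply the proposition with parameter $\mu$, design matrix $\binom{I}{0}\in\R^{(n+1)\times n}$, and response $\binom{\beta}{0}$. The objective at $\gamma$ is $\|\beta-\gamma\|+\mu p(\gamma)\ge\mu p(\beta)$, with equality at $\gamma=\beta$. Hence the first $n$ entries of $z/\mu$ form a vector $\alpha$ satisfying \eqref{eq:norming}.

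We now return to the original data and use the perturbation of \citet{BC18} and \citet{MRVW22}. Write $Y-X\beta=\|Y-X\beta\|\,e$ with $\|e\|=1$, and replace $X$ by $X-\lambda e\alpha^T$. Moving the $i$th observation costs at most $\lambda^2e_i^2$, so the new empirical distribution lies in $\mathcal U$. Its residual vector at $\beta$ is $F(\beta)e$. It therefore attains the bound \eqref{eq:upper}, whose proof did not use $N>n$. This proves \eqref{eq:fixed}.

\end{document}
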